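# Sharp Bounds on Causal Effects in Discrete Graphical Time Series Models with a Common Hidden Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what the law of a stationary time series with hidden components reveals about the effect of a finite sequence of interventions. The observed components take finitely many values, all with positive conditional probability, and those without hidden parents have finite memory. For each window length $n$, two linear programs bound the effect. If one hidden process feeds all confounded components, their limits are the best bounds that finite samples can support. If the data moreover come from a system of finite order with uniformly non-degenerate noise, the limits are exactly the sharp bounds over all stationary mixing models with the given graph and observed law. The error is then $O(1/n)$, and this rate is optimal.

## 1 INTRODUCTION

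Graphs based on Granger-noncausality record which components of a multivariate time series may influence which others. Eichler and Didelez (2007) connected them with interventions and gave back-door and front-door conditions for computing a causal effect from the observed components. Their conditions are only sufficient, and they left sequential interventions as an open question (see also Eichler and Didelez, 2010). When such conditions fail, the data usually still restrict the effect. One would like to know exactly which values remain possible, given that the whole system, hidden part included, is stationary and mixing.

We answer this for finite-valued observations, under overlap and finite memory of the unconfounded components. The graph may contain any feedback, but one hidden process must feed all confounded components, which is automatic if only one is hidden. The method is to optimise the *time average* of the effect over all explanations of a finite window. If the true system has finite order and uniformly non-degenerate noise, the optimum approaches the sharp bound at rate $1/n$. Competing explanations may have arbitrary hidden state spaces and infinite memory.

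For finitely many variables, sharp bounds go back to Manski (1990) and to the linear programs of Balke and Pearl (1997), whose response functions we use. More general graphs are treated by Zhang et al. (2022), Sachs et al. (2023), Duarte et al. (2024) and Bellot (2026). The closest dynamic results are the linear programs of Torgovitsky (2019), who imposes stationarity on a finite panel, and of Han (2024) for sequential treatments. Both concern a fixed number of periods. On an infinite time axis, Jahn et al. (2025) decide point identification from the graph, and Kallus and Zhou (2020) obtain bounds for memoryless confounding of limited strength.

The finite theory does not settle the stationary problem. Applied to a single intervention time, it can remain too wide however long the window (Example 3.5). Further, an explanation of a window need not extend beyond it, and joining such explanations changes the observed law at the seams. Our main tool inserts them into a stationary system with no change in the observed law. It uses the splitting technique of Athreya and Ney (1978) and Nummelin (1978).

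Section 2 fixes the model and assumptions. Section 3 introduces the linear programs and proves their validity for all graphs. Section 4 establishes sharpness, with Theorem 4.8 as the main result.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a finite directed graph, possibly cyclic, whose nodes are divided into observed nodes $O$ and hidden nodes $H$. Each observed component takes values in a finite set $\mathcal X_v$. The parent set $pa(v)$ always includes $v$. We write $\overline X_A(t)$ for the history of $X_A$ up to time $t$, and $X_A(i{:}j)$ for its values at times $i,\dots,j$. Mixing is meant in the sense of ergodic theory.

**Definition 2.1 (Model)** A *model* $M$ for $G$ consists of standard Borel state spaces for the hidden components, Markov kernels $g_v$, $v\in V$, called *mechanisms*, and a stationary mixing process $X$. Given $\overline X_V(t-1)$, the variables $X_v(t)$ must be independent with distributions $g_v(\cdot\mid\overline X_{pa(v)}(t-1))$.

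Thus a missing edge stands for Granger-noncausality, as in the block-recursive Markov property of Eichler (2012). We use no dashed edges, so contemporaneous dependence is attributed to hidden components. Mechanisms may be deterministic and need not have densities.

### 2.1 INTERVENTIONS AND CAUSAL EFFECT

**Definition 2.2 (Causal effect)** Fix $h\ge1$. A *strategy* $s$ acts on a *stretch* of times $t+1,\dots,t+h$. For selected pairs $(v,j)\in O\times\{1,\dots,h\}$, it replaces the mechanism of $X_v(t+j)$ by a known kernel depending on $X_O(t+1{:}t+j-1)$. For an outcome function $f$ with values in $[0,1]$, the *effect* is

$$\theta(M)=\mathbb E_s\,f\big(X_O(t+1{:}t+h)\big).$$

We also allow $\theta$ to be a convex combination of such quantities.

By stationarity, $\theta(M)$ does not depend on $t$. The definition covers atomic, conditional and random interventions in several components at several times. After rescaling, it also covers contrasts between two strategies.

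For a law $P$ of the process $X_O$, the *identified set* $\Theta$ consists of the effects of all models with observed law $P$. The *sharp bounds* are $\theta^-=\inf\Theta$ and $\theta^+=\sup\Theta$.

### 2.2 ASSUMPTIONS

An observed node is *confounded* if it has a hidden parent. Let $D$ be the set of confounded nodes and $W=O\setminus D$. A mechanism has *order* $p\ge1$ if it depends only on the last $p$ time points. The following is assumed throughout.

**Assumption 2.3 (Overlap and finite memory)** $P$ is the observed law of a model $M_0$, and

(i) almost surely, every value of $X_O(t)$ has positive probability given $\overline X_O(t-1)$;

(ii) the mechanisms of the nodes in $W$ have order $p$.

From now on $g_v$ denotes the mechanism in $M_0$. For $v\in W$ it is a finite positive table determined by $P$. Hence there is $\delta\in(0,1)$ such that

$$g_v(\cdot\mid z)\ge\delta\,g_v(\cdot\mid z')\quad\text{for all histories }z,z' \tag{1}$$

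and all $v\in W$.

For distinct $w,v\in V$, let $d(w,v)$ be the least length of a directed path from $w$ to $v$ whose intermediate nodes are hidden, or $\infty$ if there is none. Put $d(v,v)=1$ for observed $v$ and $d(v,v)=0$ for hidden $v$.

**Assumption 2.4 (Common source)** There is $u\in H$ with $d(u,v)<\infty$ for all $v\in D$.

This holds whenever $|H|=1$.

**Assumption 2.5 (Regularity)** All mechanisms of $M_0$ have order $p$ and satisfy (1).

This is the meaning of uniformly non-degenerate noise. Assumptions 2.3 and 2.5 hold for every finite-state system of finite order with positive transition probabilities. Regularity is required of one model generating $P$, and not of the other models that contribute to $\Theta$.

## 3 BOUNDS FROM FINITE WINDOWS

**Definition 3.1 (Response scheme)** A *scheme* $r$ of length $n$ specifies, for each $v\in D$ and $1\le t\le n$, the value $x_v(t)$ as a function of

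$$\{x_w(j):\ w\in O,\ 1\le j\le t-d(w,v)\}.$$

It *fits* an observed path $x$ of length at most $n$ if $x$ satisfies these equations.

There are finitely many schemes of each length. To *run* $r$ from an initial history $y\in\mathcal X_O^p$, set $X_O(1-p{:}0)=y$, and generate $X_D$ by $r$ and $X_W$ by the mechanisms $g_w$. A path $x$ then has probability $\mathbf 1\{r\text{ fits }x\}\,Q_y(x)$, where

$$Q_y(x)=\prod_{t}\prod_{w\in W}g_w\big(x_w(t)\mid y,x(1{:}t-1)\big).$$

Only the first $p$ steps involve $y$. Therefore

$$Q_y(x)\ge\gamma\,Q_{y'}(x)>0,\qquad\gamma=\delta^{p|W|}. \tag{2}$$

Substituting the first $k$ values of a run into $r$ leaves a scheme of length $n-k$, called the *residual* scheme.

Let $e_t(y,r)\in[0,1]$ be the expected outcome of the run when the strategy acts on $t+1,\dots,t+h$, and put

$$S(y,r)=\sum_{t=0}^{n-h}e_t(y,r).$$

Each term refers to a separate experiment. For $n<h$ the sum is zero.

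**Definition 3.2 (Window bounds)** Let $n\ge h$. A distribution $\mu$ of pairs $(y,r)$ is *feasible* if

$$Q_y(x)\sum_{r\text{ fits }x}\mu(y,r)=P(y,x)\qquad\text{for all }y\in\mathcal X_O^p,\ x\in\mathcal X_O^n. \tag{3}$$

Its *value* is $\sum\mu(y,r)S(y,r)/(n-h+1)$. The smallest and largest values are denoted by $L_n$ and $U_n$.

These are finite linear programs. They involve $P$ only through the distribution of $n+p$ consecutive observations.

**Theorem 3.3 (Validity)** *Under Assumption 2.3, $\Theta\subseteq[L_n,U_n]$ for every graph and all $n\ge h$.*

**Proof:** Let $M$ have observed law $P$. Its mechanism for $w\in W$ is a version of the conditional distribution of $X_w(t)$ given the observed past, so it equals $g_w$ almost surely. By Assumption 2.3(i), every finite continuation of almost every past has positive probability. The equality therefore holds on all such continuations, including those produced by interventions.

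Generate $M$ from time 1 onwards, writing each $X_v(t)$ as a function of $\overline X_{pa(v)}(t-1)$ and an independent uniform variable. Fix $\overline X_V(0)$ and the uniform variables of $D\cup H$, and eliminate the hidden variables by successive substitution. Each substitution goes back one edge and at least one time step, so the result is a scheme $R$.

With $Y=X_O(1-p{:}0)$, the pair $(Y,R)$ is independent of the uniform variables of $W$. Hence, with or without intervention, the observed part of $M$ is the run of $R$ from $Y$. The distribution of $(Y,R)$ is thus feasible, and $\mathbb E\,e_t(Y,R)=\theta(M)$ for every $t$. ∎

**Remark 3.4 (Unconfounded treatments)** If only nodes in $W$ are manipulated, the probability of a path under intervention is $\mathbf 1\{r\text{ fits }x\}$ times a factor free of $r$. Then (3) gives $L_n=U_n$, and we recover the g-formula of Robins (1986).

**Example 3.5** Take the graph $c\to b\leftarrow u\to a$ with $u$ hidden, and let all observations be independent fair bits. Set $X_a(j)$ to $0$. The outcome is the average of the indicators of the two tests

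$$X_a(j+1)=X_b(j+1),\qquad X_a(j+2)=X_b(j+2)+X_c(j+1),$$

with addition modulo 2. Here $h=3$, and a window contains $N=n-2$ intervention times. We claim that

$$U_n=\frac{11}{16}+\frac1{16(n-2)}. \tag{4}$$

The scheme determines $X_a$, with or without intervention. Let $A_j$ be its natural value at time $j$. If $A_j=0$, the intervention changes nothing and each test succeeds with probability $1/2$. The effect at time $j$ is therefore $3/4-(\alpha_j+\beta_j)/2$, where $\alpha_j$ and $\beta_j$ are the probabilities that $A_j=1$ and the first, respectively second, test fails.

Given the scheme and the earlier values of $X_c$, we can write

$$X_b(j+1)=\xi_j+\tau_jX_c(j)$$

with bits $\xi_j,\tau_j$. If $\tau_j=1$, the first test for time $j$ fails with conditional probability $1/2$. If $\tau_j=0$, the second test for time $j-1$ does. As $P(A_{j-1}=A_j=1)=1/4$, this gives $\alpha_j+\beta_{j-1}\ge1/8$ for $2\le j\le N$. Summing proves "$\le$" in (4).

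For equality, let the $A_j$ and $\xi_j$ be independent fair bits, with $\tau_j=1-A_j$ for $j\le N$ and $\tau_{N+1}=1$. Let $X_a(j+1)=\xi_j$ if $X_a$ has previously departed from its natural values. This is feasible, and $\alpha_j=0$ for all $j$, $\beta_j=1/8$ for $j<N$, and $\beta_N=0$.

If instead we maximise the effect at one time $j$, the choice $\tau_j=0$, $\tau_{j+1}=1$ yields $3/4$ for every window length. Stationarity thus excludes values that this analysis never excludes.

## 4 SHARPNESS

We now turn feasible points into stationary models, first matching $P$ approximately and then exactly.

### 4.1 BLOCKS

A *block* of length $m$ is a distribution $\lambda$ on schemes of length $m$. Write $S(y,\lambda)=\sum_r\lambda(r)S(y,r)$. In a feasible point the scheme may depend on $y$, but the hidden source need not be able to observe $y$. We therefore need blocks that work from every initial history.

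**Lemma 4.1** *For each $n$, let $\mu_n$ be feasible with value $\theta_n$. For large $n$ there are blocks $\lambda_n$ of lengths $m=m_n$, with $m/n\to1$, such that*

(i) *$S(y,\lambda_n)/m-\theta_n\to0$ for every $y$;*

(ii) *the run of $\lambda_n$ from any $y$ gives each path $x$ probability at most $P(x)/\gamma$;*

(iii) *$\lambda_n$ is the distribution of the scheme under a feasible point of length $m$.*

**Proof:** Draw $(Y,R)$ from $\mu_n$ and run it. Let $R_k$ be the residual scheme at time $k$, let $Y_k=X_O(k-p+1{:}k)$, and let $\mathcal F_k$ be generated by $R$ and the observations up to $k$. Put

$$T=\sum_{t=0}^{n-h}e_0(Y_t,R_t),\qquad T_k=\mathbb E(T\mid\mathcal F_k).$$

Then $0\le T\le n$ and $\mathbb ET=(n-h+1)\theta_n$. Let $J=\lceil\sqrt n\rceil$. Since martingale increments are orthogonal, some $k\in\{0,p,\dots,(J-1)p\}$ satisfies $\mathbb E|T_{k+p}-T_k|\le n/\sqrt J$. Let $\lambda_n$ be the distribution of $R_k$, and $m=n-k$. By stationarity of $P$, the distribution of $(Y_k,R_k)$ is feasible, which is (iii).

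Fix $y$, and put $X'=X_O(k+1{:}n)$ and $\ell=Q_y(X')/Q_{Y_k}(X')$. Then $\ell$ is $\mathcal F_{k+p}$-measurable, $\ell\le1/\gamma$, and $\mathbb E(\ell\mid\mathcal F_k)=1$. After reweighting by $\ell$, the scheme $R_k$ still has distribution $\lambda_n$, and $X'$ is its run from $y$. This proves (ii).

The terms of $\mathbb E\,\ell T$ with $t\ge p+k$ are all but the first $p$ terms of $S(y,\lambda_n)$. Hence $|S(y,\lambda_n)-\mathbb E\,\ell T|\le Jp$. Also

$$|\mathbb E\,\ell T-\mathbb ET|=|\mathbb E\,\ell\,(T_{k+p}-T_k)|\le n/(\gamma\sqrt J).$$

Both errors are $o(n)$, which proves (i). ∎

### 4.2 JOINING BLOCKS

Divide $\mathbb Z$ into *epochs* by a stationary renewal process whose interval lengths are $m$ or $m+1$ with equal probability. Give the epochs independent, identically distributed *marks*. Let $\zeta(t)$ record the length and mark of the epoch containing $t$, and the position of $t$ in it. The renewal process is aperiodic, so $\zeta$ is mixing.

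We generate $X_W$ from i.i.d. noise independent of $\zeta$. With probability $\delta$, node $w$ *forgets* and draws from $g_w(\cdot\mid z^0)$ for a fixed history $z^0$. Otherwise it draws from $\{g_w(\cdot\mid z)-\delta g_w(\cdot\mid z^0)\}/(1-\delta)$, where $z$ is the actual history. By (1), this is a valid way to realise $g_w$.

**Lemma 4.2** *Suppose that Assumption 2.4 holds. Let each $X_v(t)$, $v\in D$, be a fixed measurable function of $\overline\zeta(t)$ and the observations $X_w(j)$ with $j\le t-d(w,v)$. Suppose that the resulting recursion has a solution in which $X_O(t)$ is a fixed function of $\zeta$ and the noise up to time $t$. Then some model for $G$ has the same observed law and the same effects as this recursion.*

**Proof:** Give the hidden node $k$ the state

$$\Big(\zeta\big(t+|H|-d(u,k)\big),\ \big(X_w(t-d(w,k))\big)_{w\in O}\Big)$$

at time $t$, omitting entries with infinite distance. Each entry is copied from the previous state of a parent, except for $\zeta(t+|H|)$ at $u$. The conditional distribution of that entry given the whole past depends only on the past of $\zeta$, because the noise of $W$ is independent of $\zeta$. It is also conditionally independent of $X_W(t)$.

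For $v\in D$ we have $d(u,v)\le|H|$. The pasts of its parents therefore contain all arguments of $X_v(t)$, with or without intervention. Finally, the system is a factor of the product of $\zeta$ and an i.i.d. process, so it is stationary and mixing. ∎

In such a model, the renewal inversion formula gives

$$(m+\tfrac12)\,\theta(M)=\mathbb E\sum_t(\text{expected outcome for the stretch beginning at }t), \tag{5}$$

where $t$ ranges over a typical epoch. The analogous formula holds for the probability of a finite word of observations.

**Theorem 4.3 (Limit of the window bounds)** *Under Assumptions 2.3 and 2.4, the limits $L=\lim L_n$ and $U=\lim U_n$ exist. A number $\theta$ lies in $[L,U]$ if and only if there are models $M_j$, with the mechanisms $g_w$ on $W$, whose observed finite-dimensional distributions converge to those of $P$ and whose effects converge to $\theta$.*

**Proof:** Let $\Theta^*$ be the set of these limiting effects. For $\theta\in\Theta^*$, apply the construction in Theorem 3.3 to each $M_j$, and take a limit point of the distributions of $(Y,R)$. It is feasible with value $\theta$. Hence $\Theta^*\subseteq\bigcap_n[L_n,U_n]$.

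Conversely, let $\theta_n\in[L_n,U_n]$ converge to $\theta$ along a subsequence. By convexity, $\theta_n$ is the value of a feasible point. Take $\lambda_n$ from Lemma 4.1 and mark each epoch with a scheme drawn from it. The confounded nodes follow that scheme for $m$ steps, and take a fixed value at the extra step if there is one.

If all nodes in $W$ forget during the first $p$ steps of an epoch, nothing from then on depends on earlier observations. This happens infinitely often in the past. Starting from the most recent such epoch solves the recursion, as in coupling from the past (Propp and Wilson, 1996). Lemma 4.2 yields a model $M_n$.

The scheme of an epoch is independent of the preceding observations, and at most $h$ stretches beginning in the epoch are not covered by it. Thus (5) and Lemma 4.1(i) give $\theta(M_n)-\theta_n\to0$. Under $P$, the frequency of any word in a long path converges in probability to its probability. By Lemma 4.1(ii), the same holds in runs of $\lambda_n$. The finite-dimensional distributions of $M_n$ therefore converge to those of $P$, and $\theta\in\Theta^*$.

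In particular, all limit points of $L_n$ and $U_n$ lie in $\bigcap_n[L_n,U_n]$. Both sequences therefore converge, and $[L,U]=\bigcap_n[L_n,U_n]=\Theta^*$. ∎

**Remark 4.4 (Confidence sets)** Let $I$ be a closed confidence set, computed from a fixed number of observations, with coverage at least $1-\alpha$ in every model. For $\theta\in[L,U]$, take $M_j$ as in the theorem. The sample space is finite, so $\liminf_jP(\theta(M_j)\in I)\ge1-\alpha$. As $I$ is closed, $P(\theta\in I)\ge1-\alpha$. No sample size allows a point of $[L,U]$ to be excluded reliably.

### 4.3 EXACT SPLICING

The models above differ from $P$ where epochs meet. Under Assumption 2.5 this difference can be removed.

For a block $\lambda$, let $K_\lambda(x)$ be the probability that its scheme fits $x$. For a distribution $\nu$ of $X_V(1-p{:}0)$, let $K^\nu(x)$ be the probability that $X_D$ follows the path $x_D$ when we start from $\nu$, hold $X_W$ at $x_W$, and generate $D\cup H$ by the mechanisms of $M_0$. If $X_W$ instead follows its own mechanisms from a history $y$, the two path probabilities are $K_\lambda(x)Q_y(x)$ and $K^\nu(x)Q_y(x)$.

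**Definition 4.5 (Admissible block)** A block $\lambda$ of length $m$ is *admissible* if there is a $\nu$ with $K_\lambda=K^\nu$ on all paths of length at most $m$.

**Lemma 4.6** *Suppose that Assumption 2.5 holds.*

(i) *If $\mu$ is feasible, then each $\mu(\cdot\mid y)$ is admissible, and so is their mixture.*

(ii) *Let $\lambda$ be admissible, and let $x$ have length $p$ with $K_\lambda(x)>0$. Then the distribution $\lambda_x$ of the residual scheme, given that the scheme fits $x$, is admissible.*

**Proof:** (i) Let $\nu_y$ be the distribution of $X_V(1-p{:}0)$ in $M_0$ given the observed part $y$. Then $P(x\mid y)=K^{\nu_y}(x)Q_y(x)$. Compare this with (3), which extends to shorter paths by summation, and cancel $Q_y(x)>0$. Mixtures are admissible by linearity.

(ii) We have $K_{\lambda_x}(x')=K_\lambda(xx')/K_\lambda(x)=K^{\nu'}(x')$, where $\nu'$ is the distribution of $X_V(1{:}p)$ in the system started from $\nu$, given $x$. ∎

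**Lemma 4.7 (Splicing)** *Suppose that Assumptions 2.3–2.5 hold, and put $\varepsilon=\delta^{p|D\cup H|}$. For every admissible block $\lambda$ of length $m\ge p$, there is a model $M$ with observed law exactly $P$ such that*

$$\min_yS(y,\lambda)-\frac{2p}\varepsilon\ \le\ (m+\tfrac12)\,\theta(M)\ \le\ \max_yS(y,\lambda)+h+\frac{2p}\varepsilon.$$

**Proof:** Choose $\nu$ with $K_\lambda=K^\nu$.

*Step 1: rewriting $M_0$.* Divide the beginning of each epoch into $\lfloor m/p\rfloor$ consecutive *cells* of length $p$. For each cell, independently draw a *virtual history* from $\nu$. For each time in the cell and each $v\in D\cup H$, toss an independent coin with probability $\delta$ of heads.

At a time in the cell, let $z$ be the last $p$ values of $X_V$. Let $\tilde z$ be the same with all entries preceding the cell replaced by the corresponding entries of the virtual history. Draw $X_v(t)$ from

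$$g_v(\cdot\mid\tilde z)\ \text{ on heads},\qquad\frac{g_v(\cdot\mid z)-\delta g_v(\cdot\mid\tilde z)}{1-\delta}\ \text{ on tails}.$$

Outside cells use $g_v$. Averaging over the coins gives the dynamics of $M_0$. Both kernels depend on the actual history only through $pa(v)$.

Call a cell *fresh* if all its coins show heads. Cells are fresh independently with probability $\varepsilon$. From the start of a fresh cell onwards, the mechanisms of $D\cup H$ read no actual value preceding it.

*Step 2: inserting the block.* If an epoch has fresh cells, let $i$ be the first and $j$ the last. Call $j$ the *closing cell*, and call cells $i,\dots,j-1$ the *core*. The core is empty if there are fewer than two fresh cells. During the core, let $X_D$ follow an independent scheme $R\sim\lambda$, started at the beginning of the core, and generate no hidden values. Elsewhere keep the rules of Step 1. This is well defined because the closing cell reads no hidden value from the core, and later steps look back only $p$ time points.

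*Step 3: this defines a model.* Let the mark of an epoch contain $R$, the virtual histories, the coins and the uniform variables used to generate $D\cup H$. If all nodes in $W$ forget throughout a closing cell, the recursion loses all dependence on earlier values. This happens infinitely often in the past, so the recursion has a solution of the form required by Lemma 4.2.

Outside cores, eliminate the hidden variables by substitution back to the start of the most recent closing cell. No core intervenes. This expresses $X_v(t)$, $v\in D$, through $\overline\zeta(t)$ and the observations $X_w(t')$ with $t'\le t-d(w,v)$. Inside cores the same holds by Definition 3.1. Lemma 4.2 gives a model $M$.

*Step 4: the observed law is $P$.* Condition on the epochs. In one epoch, condition further on $i<j$ and on all randomness of the cells outside the core. The event that $i$ and $j$ are the first and last fresh cells says nothing about the cells strictly between them. Under Step 1, the nodes $D\cup H$ therefore evolve during the core as in $M_0$ started from $\nu$.

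If $y$ is the observed history before the core, an observed path $x$ through the core thus has probability $K^\nu(x)Q_y(x)$ under Step 1. Under Step 2 it has probability $K_\lambda(x)Q_y(x)$, which is the same. The rest of the epoch depends on the core only through $x$.

Consequently, given the preceding $p$ values of the system, the observed path in the epoch and the final $p$ values of the system have the same joint distribution as in $M_0$. By (1) and $m\ge p$, the transition across an epoch contracts total variation distance by a factor of at most $1-\delta^{p|V|}$. These transitions hence determine the two-sided law, and the observed law is $P$.

*Step 5: the effect.* The expected numbers of leading and of trailing non-fresh cells are each at most $1/\varepsilon-1$. There is at most one closing cell, and $m+1-p\lfloor m/p\rfloor\le p$. The length $m'$ of the core therefore satisfies $\mathbb E(m+1-m')\le2p/\varepsilon$.

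Let $Y$ be the observed history before the core, taken to be a fixed history if the core is empty. It is independent of $R$. In (5), the stretches inside the core contribute between $S(Y,R)-(m-m')$ and $S(Y,R)$. There are at most $m+1-m'+h$ other stretches, each contributing between 0 and 1. Taking expectations proves the claim. ∎

### 4.4 SHARP BOUNDS

**Theorem 4.8 (Sharp bounds)** *Under Assumptions 2.3–2.5, the closure of the identified set $\Theta$ is $[L,U]$. For all $n\ge h$,*

$$0\le U_n-\theta^+\le\frac{C}{n-h+1},\qquad0\le\theta^--L_n\le\frac{C}{n-h+1},$$

*where $C=h+3p\,\delta^{-p|V|}$.*

**Proof:** Let $\theta\in[L,U]$, and take feasible points with value $\theta$ for all $n$. The blocks of Lemma 4.1 are admissible by Lemma 4.6(i). Lemma 4.7 turns them into models with observed law $P$ whose effects converge to $\theta$. Together with Theorem 3.3, this proves the first assertion.

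For the rate, we show that a nearly optimal block can lose only a bounded amount when its initial history is changed. Define

$$B_m=\sup S(y,\lambda)-m\theta^+,$$

the supremum being over all $y$ and all admissible blocks of length $m$, with $B_0=0$. Fix $n$ and choose $m\le n$ maximising $B_m$. If $m<p$, then $B_m\le p$.

Otherwise put $A=m\theta^++B_m$. For $\eta>0$, choose $y$ and an admissible $\lambda$ with $S(y,\lambda)\ge A-\eta$. In a run from $y'$, the first $p$ observations have distribution $q_{y'}(x)=K_\lambda(x)Q_{y'}(x)$. Given these observations, the residual block is $\lambda_x$, whatever $y'$ is. Separating the first $p$ terms of $S$ gives

$$0\le S(y',\lambda)-\sum_xq_{y'}(x)S(x,\lambda_x)\le p. \tag{6}$$

By Lemma 4.6(ii) and the choice of $m$,

$$S(x,\lambda_x)\le(m-p)\theta^++B_{m-p}\le A.$$

The deficits $\Delta(x)=A-S(x,\lambda_x)$ are thus nonnegative. By (6) with $y'=y$, their mean under $q_y$ is at most $p+\eta$. By (2), their mean under any $q_{y'}$ is at most $(p+\eta)/\gamma$. Using (6) again,

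$$\min_{y'}S(y',\lambda)\ge A-(p+\eta)/\gamma.$$

The model given by Lemma 4.7 has observed law $P$, so its effect is at most $\theta^+$. Hence

$$(m+\tfrac12)\theta^+\ge m\theta^++B_m-\frac{p+\eta}\gamma-\frac{2p}\varepsilon.$$

Let $\eta\to0$. Since $\gamma,\varepsilon\ge\delta^{p|V|}$, in both cases we obtain $B_n\le B_m\le1+3p\,\delta^{-p|V|}$.

By Lemma 4.6(i), $(n-h+1)U_n\le n\theta^++B_n$. This gives the bound on $U_n-\theta^+$. Replacing $f$ by $1-f$ gives the bound on $\theta^--L_n$. ∎

**Corollary 4.9 (Identification)** *Under Assumptions 2.3–2.5, the effect is identified at $P$ if and only if $U_n-L_n\to0$. For any $c$, we have $\theta^->c$ if and only if $L_n>c$ for some $n$.*

Thus, whenever the graph and the observed law keep an effect uniformly above a threshold, one finite linear program certifies it. If $M_0$ is given by finite tables of positive rational probabilities, the programs have rational coefficients for rational strategies and outcomes, and $C$ is known. The sharp bounds can then be computed to any prescribed accuracy.

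**Example 3.5 ctd.** All three assumptions hold, with $M_0$ consisting of independent fair bits. By (4), the sharp upper bound is $11/16$, and $U_n-\theta^+=1/\{16(n-2)\}$. The rate in Theorem 4.8 cannot be improved, and no finite window need give the exact bound.

## 5 CONCLUSION

For regular discrete systems with a common hidden source, the closure of the identified set of any finite sequence of interventions is the limit of explicit linear programs. This gives a necessary and sufficient condition for identification at a given law. It also shows what stationarity and mixing of the hidden components contribute. They allow the effect to be replaced by its time average, which can strictly narrow the bounds, and they narrow them no further.

Some questions remain. Without a common source the bounds are valid, but we have not shown them to be sharp. Adding a hidden common parent of $D$ leaves the programs unchanged, so the theorems then apply to the enlarged graph. Without regularity we have only the approximate sharpness of Theorem 4.3. Finally, the programs can be doubly exponential in $n$, and we make no claim of efficient computation.

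## References

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245, 493–501.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92, 1171–1176.

Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* 119.

Eichler, M. (2012). Graphical modelling of multivariate time series. *Probab. Theory Related Fields* 153, 233–268.

Eichler, M. and Didelez, V. (2007). Causal reasoning in graphical time series models. *Proc. 23rd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.5246.

Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Analysis* 16, 3–32.

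Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *J. Amer. Statist. Assoc.* 119.

Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.

Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *Advances in Neural Information Processing Systems* 33.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80, 319–323.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1393–1512.

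Sachs, M. C., Jonzon, G., Sjölander, A. and Gabriel, E. E. (2023). A general method for deriving tight symbolic bounds on causal effects. *J. Comput. Graph. Statist.* 32, 567–576.

Torgovitsky, A. (2019). Nonparametric inference on state dependence in unemployment. *Econometrica* 87, 1475–1505.

Zhang, J., Tian, J. and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *Proc. 39th International Conference on Machine Learning*.
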